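# FOIL Gain, a Nearly Optimal Rule Growing Metric for Data with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

FOIL, RIPPER and IREP++ grow rules greedily by FOIL gain. We show that this method is a boosting algorithm, and nearly the best possible one that outputs a rule set. Suppose a weighted average of literals, drawn from a finite set, separates the classes with a gap $\gamma$. From $m$ noise-free patterns, IREP++ learns $\tilde O(m^{1/(1+e\gamma)})$ rules with error $\tilde O(m^{-e\gamma/(1+e\gamma)})$. In the worst case, no set of at most $m$ rules improves the constant $e$ in the error as $\gamma\to0$, and no decision tree with at most $m$ leaves has error below $m^{-O(\gamma^2)}$. For small $\gamma$, growing rules by Gini or entropy can cost polynomially more rules. A new metric attains the exact worst-case exponent for every position of the gap.

When pruning is replaced by a gain threshold set from the model parameters, FOIL gain keeps the constant $e$ under random label noise. It also learns additive models of bounded variation with a monotone Lipschitz link to excess error $O(\log\log m/\log m)$. The worst case for trees with $m$ leaves is $\Omega(1/\sqrt{\log m})$.

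## 1 Introduction

If-then rules can be read off a decision tree or learned directly from data. Direct learners such as FOIL [17], RIPPER [3] and IREP++ [5] are valued because they tend to find small, accurate rule sets. The evidence for this has been empirical [19], as has the search for the best rule growing metric [9]. Classical guarantees for covering algorithms, such as Rivest's [18], search through all short conjunctions instead of growing one greedily.

Dain, Cunningham and Boyer [5] made a suggestive observation while designing IREP++. When they replaced FOIL gain with the Gini metric, accuracy changed little but the number of rules rose considerably. This raises three questions. How many rules does FOIL gain produce? Could another metric, or any other algorithm, produce fewer? Is there a provable reason to grow rules instead of trees?

We answer these questions in the worst case under the weak learning assumption, which is the standard setting for the analysis of greedy trees [11]. Let $\gamma$ be the gap between the classes, as defined in Section 2. On noise-free data the error of IREP++, with its own pruning and stopping criteria, falls like $m^{-e\gamma+O(\gamma^2)}$. No learner that outputs at most $m$ rules for the positive class can guarantee a constant better than $e$. For trees with at most $m$ leaves the exponent is only of order $\gamma^2$. Table 1 gives the corresponding results for the size of a classifier that fits the training data.

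| Method | Constant $c$ | Theorems |
|---|---|---|
| Smallest decision tree | $0$ | 4.2 |
| Covering with Gini or entropy | at most $4/\ln5\approx2.485$ | 4.3 |
| Covering with FOIL gain | $e\approx2.718$ | 4.1, 4.2 |
| Smallest rule set | $e$ | 4.1, 4.2 |
| Smallest ordered rule list | $2/\ln2\approx2.885$ | 4.2, 4.4 |

Table 1: The worst-case size of an exact fit to $m$ patterns with gap $\gamma$ is $m^{1-c\gamma+O(\gamma^2)}$, up to logarithmic factors.

We also treat noisy data. For those results we keep FOIL gain but change the pruning step.

## 2 Algorithm Overview

Let $H$ be a finite set of at least two literals, each a boolean function of a pattern. For IREP++ these are threshold tests on numerical features of finite precision and set-valued tests on categorical features. Our upper bounds depend on $H$ only through $\log|H|$. The notation $\tilde O$ hides powers of $\log m$ and the dependence on $\gamma$, $\log|H|$ and the confidence.

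A *rule* is a conjunction of literals. A *rule set* predicts true when one of its rules covers the pattern. A *rule list* is more general: each rule carries its own label, the first rule that covers the pattern decides, and there is a default label. The *size* of a classifier is its number of rules or leaves.

A *score* is a convex combination $g$ of literals. Up to an additive constant, this includes every sum $\sum_i g_i(x_i)$ whose terms have total variations summing to one. (For a categorical feature, use the range of $g_i$.) A data set or distribution is *$(a,b)$-separated* if some score is at least $a$ on all positive patterns and at most $b$ on all negative patterns. It has *gap* $\gamma\in(0,1]$ if this holds with $a-b\ge\gamma$. The learner does not know the score.

Suppose the current rule covers $p_0$ positive and $n_0$ negative patterns, and that $p$ and $n$ of these satisfy a candidate literal. The FOIL gain of the literal is

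$$G=p\left(\ln\frac{p}{p+n}-\ln\frac{p_0}{p_0+n_0}\right),\tag{2.1}$$

with $G=0$ if $p=0$. The fraction $p/(p+n)$ is called the *precision*. Algorithm 1 restates IREP++. Ties may be broken arbitrarily.

**Algorithm 1:** IREP++
**Input:** $m\ge3$ training patterns
**Output:** A rule set

Repeat the following until no positive pattern remains or five consecutive rules have been rejected.

1. From the remaining patterns of each class, put a random two thirds (rounded up) in the grow set and the rest in the prune set.
2. Start with the empty rule. While it covers a negative grow pattern, append the literal with the largest FOIL gain on the grow set.
3. Replace the rule by the prefix selected by the pruning metric.
4. Reject the rule if it covers more remaining negatives than remaining positives. Otherwise keep it and delete the patterns it covers.

The pruning metric of [5] minimizes (2.1) on the prune set, with $p,n$ counted for the whole rule and $p_0,n_0$ for the prefix. If $p>0$, it therefore selects a prefix of largest precision on the prune set. This is the only property we use, and RIPPER's pruning metric also has it. If $p=0$ we allow any prefix.

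By *plain covering* we mean Algorithm 1 with all remaining patterns in the grow set and no pruning.

## 3 Differences Between Rule Growing and Tree Growing

**3.1 Weak Learning** Write $u=p/p_0$ and $v=n/n_0$ for the fractions of the two classes that a literal retains. If the data has gap $\gamma$, averaging over the literals of the score shows that some literal has $u-v\ge\gamma$. By the minimax theorem, having gap $\gamma$ is equivalent to this property holding under every reweighting of each class. It is thus the weak learning assumption for class-balanced weights, with advantage $\gamma/2$.

**3.2 Trees and Votes** Kearns and Mansour [11] showed that, under weak learning, a greedy tree with a suitable splitting criterion reaches error $\varepsilon$ with $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves. Reading rules off that tree gives the best earlier bound we know for greedily built rule sets in this setting. Klusowski and Tian [12] proved sample bounds for C4.5, both for data with a margin and for additive logistic models. In the logistic case their bounds give an excess error of order $1/\sqrt{\log m}$. Weighted votes of rules [4] and branching programs [15] can have polynomial size, but they are not rule sets or rule lists.

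**3.3 Random Conjunctions** It is known that conjunctions can amplify a gap at a cost exponential in $1/\gamma$. Lovett [14, Lemma 3.1], in a proof he credits to Vadhan, intersects random rectangles to obtain a large and nearly pure one. The constructions of O'Donnell and Wimmer [16] and the lower bounds of Cohen, Ganor and Raz [2] show that DNF formulas need size $\exp(\Theta(1/\gamma))$ to distinguish two nearly fair coins with constant error. See [13] for this history. The exponent $\ln a/\ln b$ in Theorem 4.4 is familiar from the same kind of amplification in locality-sensitive hashing [8].

We therefore claim no novelty for the order $1/\gamma$ as a fact about representation. Those constructions draw literals at random from the score itself. What we add is that a standard greedy learner achieves this order without knowing the score, that it has the optimal leading constant, and that the choice of metric changes the constant.

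**3.4 Greedy Conjunctions** A tree must continue on both sides of a split. A rule follows only the better side, and the patterns it drops are pooled again for the next rule. We show that the literal chosen by FOIL gain satisfies $u\ln(u/v)\ge\gamma$ whenever $v>0$. Since $u\ln(1/u)\le1/e$, it follows that

$$v\le u^{1+e\gamma}.$$

This inequality multiplies along the rule, so the negatives run out while many positives remain.

## 4 Theoretical Results

The proofs appear in Appendices A through E.

**4.1 Number of Rules and Accuracy** The first result requires no change to IREP++ and no knowledge of $\gamma$.

**THEOREM 4.1.** *Let $\rho=1/(1+e\gamma)$.*

*(i) On any $m$ patterns with gap $\gamma$, IREP++ returns $O(\gamma^{-1}m^\rho\log^2m)$ rules, each with at most $1+\gamma^{-1}\ln m$ literals. Plain covering with FOIL gain obeys the same bounds and fits the data exactly.*

*(ii) If the patterns are drawn independently from a distribution with gap $\gamma$, then with probability at least $1-\delta$ the error of IREP++ on that distribution is*

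$$O\big(\gamma^{-2}\,m^{\rho-1}\log^3m\,\log(|H|/\delta)\big).$$

*The implied constants are absolute.*

**4.2 Lower Bounds** For $0<b<a<1$ let

$$\lambda(a,b)=\frac{\ln(a/b)}{\ln(1/a)}.$$

We attach an exponent $\kappa$ to each kind of classifier:

$$\kappa=\begin{cases}\lambda(a,b)&\text{for rule sets,}\\ \max\{\lambda(a,b),\lambda(1-b,1-a)\}&\text{for rule lists,}\\ -\log_2\big(1-(a-b)^2\big)&\text{for trees, where we require }a+b=1.\end{cases}\tag{4.1}$$

All our lower bounds use boolean features, and each literal tests one feature.

**THEOREM 4.2.** *Fix $a$, $b$ and a kind of classifier. There is a constant $c>0$ such that the following hold for all large $m$, with $O(\log^3m)$ features.*

*(i) On some $(a,b)$-separated distribution, every classifier of size at most $s$ has error at least $cs^{-\kappa}$, for all $1\le s\le m$.*

*(ii) On some $(a,b)$-separated set of $m$ patterns, every exact fit has size at least $c(m/\log^3m)^{1/(1+\kappa)}$.*

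For $\gamma<1/e$, take $a=1/e$ and $b=1/e-\gamma$. Then rule sets have $\kappa=-\ln(1-e\gamma)=e\gamma+O(\gamma^2)$. The error exponent of IREP++ and the size exponent of plain covering are therefore both optimal up to $O(\gamma^2)$, even against unlimited computation. Taking $a,b=(1\pm\gamma)/2$ gives $\kappa=O(\gamma^2)$ for trees and $\kappa=2\gamma/\ln2+O(\gamma^2)$ for rule lists.

**4.3 Gini and Entropy** To grow a rule by an impurity metric, we choose the split that most reduces the impurity and keep the side with higher precision. The next theorem is a worst-case counterpart of the observation in [5].

**THEOREM 4.3.** *Fix $0<\gamma\le1/5$ and let*

$$\lambda_G=-\frac{\ln(1-4\gamma(1+\gamma))}{\ln5}=\frac{4\gamma}{\ln5}+O(\gamma^2).$$

*For arbitrarily large $m$ there are $m$ patterns with gap $\gamma$ on which IREP++, grown by Gini or by entropy, returns $\Omega\big((m/\log^4m)^{1/(1+\lambda_G)}\big)$ rules with probability at least $1-1/m$. The same holds for plain covering with these metrics.*

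Since $e-4/\ln5>0.23$, for small fixed $\gamma$ and large $m$ these metrics produce at least $m^{0.23\gamma}$ times as many rules as FOIL gain does on the same data.

**4.4 A Metric with the Exact Exponent** FOIL gain is optimal to first order when the gap lies at its worst position, $a=1/e$. It need not take advantage of a better position. We define the *log-ratio metric*

$$M=\frac{\ln\big((n_0+1)/(n+1)\big)}{\ln(p_0/p)+1/\ln m},$$

with $M=0$ if $p=0$. It adapts to the position of the gap without being given $a$ or $b$.

**THEOREM 4.4.** *(i) Fix $0<b<a\le1$. On any $(a,b)$-separated set of $m$ patterns, plain covering with the log-ratio metric fits the data with $O(m^{\ln a/\ln b}\log m)$ rules of $O(\log^2m)$ literals each. The constants depend only on $a$ and $b$.*

*(ii) Fix $k\ge5$. For arbitrarily large $m$ there are $m$ patterns, fitted by one rule of $k$ literals, on which plain covering returns $m^{1-O(1/k)}$ rules with FOIL gain and $O(\log m)$ rules with the log-ratio metric.*

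For $a<1$ we have $\ln a/\ln b=1/(1+\lambda(a,b))$, so part (i) matches Theorem 4.2 up to logarithmic factors. If $H$ is closed under negation, we can run the algorithm once for each class and keep the smaller result. This matches the lower bound for rule lists. One of $a$ and $1-b$ is at least $1/2$, and $\lambda(a,b)\ge(a-b)/(a\ln(1/a))$. The exponent $\kappa$ for lists is therefore always at least $2(a-b)/\ln2$, which completes Table 1.

Set-valued splits remain cheap. Part (i) still holds if, as in IREP++, we sort the levels of a categorical feature by precision and examine only prefixes of that order.

**4.5 Noisy Data** For noisy labels we stop growing a rule when the gain becomes small. Algorithm 2 has two versions. Here $A$ is the set of remaining patterns covered by the current rule, and $y$ is its observed precision.

**Algorithm 2:** Thresholded Growth
**Input:** $m$ training patterns, and either $\beta$ (set version) or $V,\varepsilon$ (list version)
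**Output:** A rule set or rule list, with default label false

Repeat the following.

1. Start with the empty rule. Append the literal of largest FOIL gain on the remaining patterns for as long as that gain is at least the threshold. The threshold is $\beta m$ in the set version and $(\varepsilon/V)(|y-\frac12|+\varepsilon)|A|$ in the list version.
2. *Set version.* If $y\le1/2$, stop. Otherwise keep the rule and delete $A$. Stop if no patterns remain.
3. *List version.* Keep the rule, labeled true exactly when $y>1/2$, and delete $A$. Stop if fewer than $\varepsilon m$ patterns remain.

In the next two theorems the patterns are independent draws from a distribution, $0<\varepsilon\le1/2$, and $C_0$ is an absolute constant.

**THEOREM 4.5.** *Suppose the distribution has gap $\gamma$ and each training label is then flipped independently with probability $(1-\theta)/2$, where $0<\theta\le1$. Let*

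$$\beta=\tfrac14\theta\gamma\,\varepsilon^{3+1/(e\gamma)},\qquad S=\frac{1+2\ln(1/\beta)}{\beta}.$$

*The set version returns at most $S+1$ rules. If $m\ge C_0S^6\ln(|H|/\delta)$, then with probability at least $1-\delta$ its error on the unflipped distribution is at most $\varepsilon(12+2\ln(1/\varepsilon))$.*

The number of rules thus grows as the inverse error raised to the power $1/(e\gamma)+O(1)$. By Theorem 4.2 this power is optimal for rule sets up to the $O(1)$ term, even without noise.

Our last result needs no gap. It includes additive logistic models of bounded total variation, with arbitrary dependence among the features.

**THEOREM 4.6.** *Suppose $\Pr[\text{true}\mid x]=\varphi(g(x))$, where $g$ is an unknown score and $\varphi$ is an unknown nondecreasing $V$-Lipschitz function, with $V\ge1$.*

*(i) Let $S=V^2\varepsilon^{-7-V/\varepsilon}$. The list version returns at most $S$ rules. If $m\ge C_0S^6\ln(|H|/\delta)$, then with probability at least $1-\delta$ its error exceeds the Bayes error by at most $6\varepsilon$.*

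*(ii) Fix $V$ and let $s$ be large. On some distribution of this form, every rule list of size at most $s$ has excess error $\Omega(V/\log s)$. On another, every tree of size at most $s$ has excess error $\Omega(V/\sqrt{\log s})$. The number of features grows with $s$.*

Fix $V$ and let $m'=m/\ln(|H|/\delta)$ be large. The choice $\varepsilon=7V\ln\ln m'/\ln m'$ gives $\ln S\le(1/7+o(1))\ln m'$, so part (i) applies. The excess error is then $O(V\log\log m'/\log m')$. Up to the factor $\log\log m'$, this is optimal for lists of size at most $m'$, and its rate is the square of the best possible for trees of that size.

## 5 Summary

Growing rules by FOIL gain is a form of boosting. On data with a small gap it attains the best leading constant available to rule sets, while Gini and entropy do not. Its error exponent is linear in the gap, whereas that of decision trees is at best quadratic. The log-ratio metric attains the exact size exponent, and a gain threshold extends the advantage over trees to noisy data.

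These are worst-case results, and for small gaps the upper bounds are informative only for very large samples. Our analysis of IREP++ with its own pruning covers noise-free data only. We have not determined whether that pruning tolerates noise, or whether the $\log\log$ factor for additive models is necessary.

## A Proof that IREP++ Boosts

We use Hoeffding's inequality [7] throughout. A sum of $k$ independent variables, each confined to an interval of length one, deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/k}$. The same bound holds for sampling without replacement.

**LEMMA A.1.** *Suppose the covered patterns have gap $\gamma$ and precision $q\in(0,1)$. Then some literal has $G\ge\gamma p_0(1-q)$.*

*Proof.* The inequality $\ln t\ge1-1/t$ gives $G\ge p-q(p+n)=p_0(1-q)(u-v)$. This also holds when $p=0$. Some literal has $u-v\ge\gamma$. ∎

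**LEMMA A.2.** *Consider at most $m$ patterns with gap $\gamma$, at least one of them positive. Step 2 of Algorithm 1 ends with a rule of at most $\ell=1+\gamma^{-1}\ln m$ literals, which covers at least a fraction*

$$r=\frac{\gamma m^{-\rho}}{1+\ln m}$$

*of the positives.*

*Proof.* By Lemma A.1, each chosen literal has $u>0$ and

$$u\ln\frac{u}{qu+(1-q)v}\ge\gamma(1-q).\tag{A.1}$$

Suppose $v>0$. Since $qu+(1-q)v\ge u^qv^{1-q}$, we get $u\ln(u/v)\ge\gamma$. Hence

$$\ln\frac1v\ge\ln\frac1u+\frac\gamma u\ge(1+e\gamma)\ln\frac1u.$$

Thus $v\le e^{-\gamma}$ and $u\ge v^\rho$. The product of the values $v$ over all such steps is at least $1/m$, because a negative pattern survives them. There are therefore at most $\gamma^{-1}\ln m$ such steps, and together they retain at least a fraction $m^{-\rho}$ of the positives.

The last literal has $v=0$. For it, (A.1) reads $u\ln(1/q)\ge\gamma(1-q)$. Since $q\ln(1/q)\le1-q$ and $q\ge1/m$,

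$$\frac{\ln(1/q)}{1-q}\le1+\ln\frac1q\le1+\ln m.$$

So this literal has $u\ge\gamma/(1+\ln m)$. ∎

*Proof of Theorem 4.1.* Subsets of the data inherit the gap, and pruning can only enlarge coverage. Each kept rule therefore removes at least a fraction $2r/3$ of the remaining positives. At most $s=1+3\ln m/(2r)$ rules are kept. In plain covering every rule is free of negatives and is kept, so the fit is exact. This proves (i).

For (ii) we first control the random splits. There are at most $5m+5$ rounds and at most $(|H|+1)^\ell$ rules of length at most $\ell$. Put

$$B=\ln\big(4(5m+5)(|H|+1)^\ell\cdot2/\delta\big).$$

Fix a round, a class and a rule. Suppose the rule covers $k$ remaining patterns of that class, of which $X$ fall in the prune set. If at least three patterns of the class remain, then $k/5\le\mathbb EX\le k/3$. Also $\sqrt{kB/2}\le k/10+2B$. Given the earlier rounds, Hoeffding's inequality shows that

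$$k/10-2B\le X\le k/2+2B\tag{A.2}$$

except with probability $2e^{-B}$. If fewer than three patterns remain, (A.2) is trivial. With probability at least $1-\delta/2$, it holds for all rounds, classes and rules. Assume that it does.

Let $E=1230B/r$, and consider a round that starts with $P\ge E$ positives. Every negative covered by the unpruned rule lies in the prune set, so by (A.2) there are at most $4B$ of them. The rule covers at least $2rP/3$ positives. By (A.2), at least $rP/15-2B\ge rP/30$ of its positives lie in the prune set. Its ratio of negatives to positives on the prune set is thus at most $120B/(rP)$.

Pruning does not increase this ratio. Let the pruned rule cover $p'$ remaining positives and $n'$ remaining negatives. Then (A.2) gives

$$n'/10-2B\le120Bp'/(rP).$$

Since $p'\ge2rP/3$, we conclude that $n'\le Ep'/P\le p'$. So the rule is kept, and the algorithm cannot stop while $P\ge E$.

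The fractions $p'/P$ in successive rounds sum to at most $1+\frac12+\dots+\frac1m$. These rounds therefore produce at most $E(1+\ln m)$ false positives. After them fewer than $E$ positives remain, and each kept rule covers no more new negatives than new positives. The later false positives and the final false negatives together number at most $E$. In all there are at most $E(2+\ln m)$ training errors.

We finish with an Occam argument [1]. The output lies in a fixed class of at most $e^{sB}$ rule sets. By the Chernoff bound, a rule set with error $z$ has training error rate below $z/2$ with probability at most $e^{-mz/8}$. So with probability at least $1-\delta/2$, every rule set in the class has error at most twice its training error rate plus $8(sB+\ln(2/\delta))/m$. Both terms are $O(B\log m/(rm))$, and $B=O(\gamma^{-1}\log m\log(|H|/\delta))$. ∎

## B Proof that Fewer Rules Do Not Suffice

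**DEFINITION B.1.** *In the $(a,b)$ coin distribution the two classes are equally likely. Given the class, the $d$ boolean features are independent. Each equals 1 with probability $a$ for a positive pattern and $b$ for a negative pattern.*

**LEMMA B.1.** *Let $\kappa$ be as in (4.1), and let $s\ge1$. For every $d$, a classifier of size at most $s$ has error on the coin distribution at least $s^{-\kappa}/(2+2\kappa)$ if it is a rule set, $(s+1)^{-\kappa}/2$ if it is a rule list, and $s^{-\kappa}/4$ if it is a tree.*

*Proof.* We may assume that no rule or path tests a feature twice. Draw $\sigma\in\{1,0,*\}^d$ with independent coordinates, taking these values with probabilities $b$, $1-a$ and $a-b$. Replace the stars by ones to get $x^+$, and by zeros to get $x^-$. These are distributed as a positive and a negative pattern. Suppose rule $j$ requires $k_j$ features to be one and $l_j$ to be zero.

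*Rule sets.* Let $\pi_j\le a^{k_j}$ be the probability that rule $j$ is the first to cover $x^+$, and let $t=\sum_j\pi_j$. Given any such $x^+$, the rule also covers $x^-$ with probability $(b/a)^{k_j}=(a^{k_j})^\kappa\ge\pi_j^\kappa$. By convexity, the false positive rate is at least

$$\sum_j\pi_j^{1+\kappa}\ge t^{1+\kappa}s^{-\kappa}.$$

The false negative rate is $1-t\ge(1-t^{1+\kappa})/(1+\kappa)$. The two rates sum to at least $s^{-\kappa}/(1+\kappa)$.

*Rule lists.* We use the conditioning idea of Håstad's switching lemma [6]. Count the default as a final empty rule. Let $J$ be the first rule that no fixed coordinate of $\sigma$ contradicts, and let $\pi_j=\Pr[J=j]$. Then $\pi_j\le a^{k_j}(1-b)^{l_j}$.

Condition on the coordinates outside rule $j$, and on rule $j$ being uncontradicted. The probability that its coordinates contain no star is

$$w_j=\left(\frac ba\right)^{k_j}\left(\frac{1-a}{1-b}\right)^{l_j}\ge\big(a^{k_j}(1-b)^{l_j}\big)^\kappa\ge\pi_j^\kappa.$$

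If any setting of these coordinates gives $J=j$, then the setting without stars does too, because fixing a star cannot undo a contradiction. Hence the event that $J=j$ and rule $j$ has no star has probability at least $w_j\pi_j$. On this event the list gives $x^+$ and $x^-$ the same label, so it errs on one of them. Its error is at least $\frac12\sum_j\pi_j^{1+\kappa}\ge\frac12(s+1)^{-\kappa}$.

*Trees.* This is the usual Bhattacharyya bound. Let leaf $j$ have depth $d_j$, and let it have probabilities $P_j$ and $N_j$ under the two classes. Since $a+b=1$,

$$\sqrt{P_jN_j}=(ab)^{d_j/2}=(2^{-d_j})^{1+\kappa/2}.$$

As $\sum_j2^{-d_j}=1$, convexity gives $\sum_j\sqrt{P_jN_j}\ge s^{-\kappa/2}$. By Cauchy–Schwarz, the square of this sum is at most $2\sum_j\min(P_j,N_j)$, which is at most four times the error. ∎

*Proof of Theorem 4.2.* Let $\xi=1/\ln m$ and $d=\lceil(1+\kappa)\ln^3m\rceil$. Apply Lemma B.1 to the $(a+\xi,b-\xi)$ coin distribution. Its exponent is $\kappa+O(\xi)$, so the error is $\Omega(s^{-\kappa})$ for $s\le m$.

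Now condition the positive class on the mean of the features being at least $a$, and the negative class on its being at most $b$. The result is $(a,b)$-separated, with that mean as the score. The excluded events have probability at most $e^{-2\xi^2d}\le m^{-2-2\kappa}$, and no error changes by more than this. This proves (i).

Draw $m$ patterns from this distribution. There are $e^{O(sd)}$ classifiers of size at most $s$, and one with error $z$ fits the sample with probability at most $e^{-mz}$. By a union bound there is a sample on which, for every $s\ge1$, each exact fit of size at most $s$ has error $O(sd/m)$. For $s\le m$, comparison with (i) gives $s^{1+\kappa}=\Omega(m/d)$. For $s>m$ there is nothing to prove. ∎

## C Proof that Gini and Entropy Produce More Rules

We build a data set with two blocks of features. One block supplies the gap, but the impurity metrics always prefer the other.

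For a fixed precision $q\in(0,1)$, let $\Delta(u,v)$ be the reduction in impurity from a split. For both metrics

$$\Delta(u,v)=c(q)\frac{(u-v)^2}{w(1-w)}\quad\text{for some }w\text{ between }u\text{ and }v.\tag{C.1}$$

For Gini, direct calculation gives $c(q)=q^2(1-q)^2$ and $w=qu+(1-q)v$. For entropy, symmetry of mutual information gives $\Delta=h(qu+(1-q)v)-qh(u)-(1-q)h(v)$, where $h$ is the binary entropy. Since $h''(w)=-1/(w(1-w))$, the remainder formula for linear interpolation gives (C.1) with $c(q)=q(1-q)/2$.

Because the impurities are concave, $\Delta$ is nonnegative and convex. It vanishes at $(0,0)$ and $(1,1)$. If $v\le b<a\le u$, then $(a,b)$ lies in the triangle with these two corners and $(u,v)$. Hence $\Delta(u,v)\ge\Delta(a,b)$. Together with Jensen's inequality, this shows that $(a,b)$-separated data containing both classes always has a split that reduces the impurity by at least $\Delta(a,b)$.

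*Proof of Theorem 4.3.* Let $\gamma'=4\gamma(1+\gamma)/5$, so that $\lambda(\frac15,\frac15-\gamma')=\lambda_G$. Let $Z$ be the $(\frac15,\frac15-\gamma')$-separated set of $m_0$ patterns given by Theorem 4.2(ii) for rule sets. We call its features *decoys*.

Fix a small $\xi>0$, depending only on $\gamma$, and add $k=\lceil1/\xi\rceil$ new features. Replace each pattern of $Z$ by $k$ variants whose new features are the cyclic shifts of one string. The string has $\lceil k(1+\gamma)/2\rceil$ ones for a positive pattern and $\lfloor k(1-\gamma)/2\rfloor$ ones for a negative pattern. The mean of the new features separates the classes with gap $\gamma$. Finally, repeat each variant $R=\lceil C\ln m_0\rceil$ times, so that $m=m_0kR$.

We show by induction that only decoys are chosen. While this is so, each pattern of $Z$ has either all or none of its copies remaining. For large $C$, Hoeffding's inequality and a union bound show that in every such round each remaining variant has $(2/3\pm\xi)R$ copies in the grow set, except with total probability $1/m$. In plain covering it has all $R$ copies there.

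Consider a rule made of decoys that covers both classes. Each new feature has $u=(1+\gamma)/2+O(\xi)$ and $v=(1-\gamma)/2+O(\xi)$. By (C.1), it reduces the impurity by at most

$$c(q)\left(\frac{4\gamma^2}{1-\gamma^2}+O(\xi)\right).$$

Some decoy reduces it by at least

$$\Delta(\tfrac15,\tfrac15-\gamma')\ge c(q)\,\tfrac{25}4\gamma'^2=c(q)\,4\gamma^2(1+\gamma)^2.$$

We have $(1+\gamma)^2(1-\gamma^2)>1$ for $0<\gamma\le1/5$. So for small $\xi$ the next literal is again a decoy.

Each step raises the precision, so the grown rule covers some positives and no negative grow pattern. Every remaining pattern of $Z$ is represented in both the grow set and the prune set. The rule and its selected prefix therefore cover no negatives at all, and the rule is kept. The algorithm ends with a rule set that uses only decoys and fits $Z$. It has $\Omega((m_0/\log^3m_0)^{1/(1+\lambda_G)})$ rules, and $m_0=\Theta(m/\log m)$. ∎

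## D Proof that the Log-Ratio Metric Is Optimal

*Proof of Theorem 4.4.* (i) Let $\zeta=1/\ln m$, $\rho_*=\ln a/\ln b<1$ and $\gamma=a-b$. At a step with $n_0\ge1$, let $M_*$ be the largest value of the metric, and put

$$K=\frac{\ln\big((n_0+1)/(bn_0+1)\big)}{\ln(1/a)+\zeta}.$$

We claim that $M_*\ge K$ if $K\ge1$. Otherwise every literal would satisfy

$$\frac{n+1}{n_0+1}>e^{-K\zeta}\left(\frac p{p_0}\right)^K.$$

Averaging over the score and using the convexity of $t^K$ would give $(bn_0+1)/(n_0+1)>e^{-K\zeta}a^K$. But these two quantities are equal by the definition of $K$.

We also have a cruder bound at every step. Some literal has $u-v\ge\gamma$, and hence $u\ge\gamma$ and $v\le1-\gamma$. Therefore $M_*\ge\gamma/(2+2\ln(1/\gamma))$.

As a function of $(\zeta,1/n_0)$, the quantity $1/K$ is smooth near $(0,0)$, where it equals $\rho_*<1$. Use the first bound when $\zeta+1/n_0$ is small and the second otherwise. This gives a constant $C=C(a,b)$ such that $1/M_*\le\rho_*+C(\zeta+1/n_0)$ at every step. Since

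$$\frac1{n_0}\ln\frac{n_0+1}{n+1}\le\sum_{j=n+1}^{n_0}\frac1{j^2},$$

the chosen literal satisfies

$$\ln\frac{p_0}p+\zeta\le(\rho_*+C\zeta)\ln\frac{n_0+1}{n+1}+C\sum_{j=n+1}^{n_0}\frac1{j^2}.$$

Sum this along the rule. If the rule has $\ell$ literals and covers a fraction $r$ of the remaining positives, we get

$$\ln(1/r)+\zeta\ell\le\rho_*\ln m+3C.$$

Thus $\ell=O(\log^2m)$ and $r=\Omega(m^{-\rho_*})$, so $O(m^{\rho_*}\log m)$ rules cover all the positives.

This argument needs only a distribution on the candidate literals whose mean $u$ is at least $a$ and whose mean $v$ is at most $b$. By the exchange argument of [5, Theorem A.1], any set of levels can be replaced by a mixture of two consecutive sorted prefixes with the same mean $p$ and no larger mean $n$. Searching the prefixes therefore suffices.

(ii) Take as decoys the $(\frac12,\frac12-\frac2k)$-separated data of Theorem 4.2(ii). Add $k$ features and make $k$ copies of each pattern. The new features are all one on positive copies. On the $i$th copy of a negative pattern, only the $i$th is zero. The conjunction of the new features fits the data. The data is also $(1,1-1/k)$-separated, so part (i) gives $O(\log m)$ rules.

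As long as only decoys have been chosen, a literal on a new feature has FOIL gain at most

$$-p_0\ln\left(1-\frac{1-q}k\right)\le\frac{p_0(1-q)}{k-1}.$$

By Lemma A.1 some decoy has gain at least $2p_0(1-q)/k$, which is larger. FOIL gain thus chooses only decoys. Since $\lambda(\frac12,\frac12-\frac2k)=O(1/k)$, Theorem 4.2(ii) gives the claim. ∎

## E Proof that Thresholded Growth Tolerates Noise

**LEMMA E.1.** *For $z,u>0$ and $\alpha=ez/(1+ez)$, we have $1+z/u\ge u^{-\alpha}$.*

*Proof.* The concave function $t^\alpha$ lies below its tangent at $t=e$. Since $e^\alpha\le1/(1-\alpha)$, this gives $t^\alpha\le(1-\alpha)e^\alpha+\alpha e^{\alpha-1}t\le1+zt$. Put $t=1/u$. ∎

Let $\eta(x)$ be the probability that $x$ receives the observed label true, and let $\mu$ be the average of $\eta$ over $A$. Primes denote values after adding a literal $h$. The letter $u$ now denotes the fraction of observed positives retained. Put

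$$W=|A'|(y'-y),\qquad W^*=|A'|(\mu'-\mu)=|A|\operatorname{Cov}_A(\eta,h),$$

with both equal to zero if $A'$ is empty. The inequalities $1-1/t\le\ln t\le t-1$ show that $G\ge W$ for every literal, and that a literal with positive gain has

$$G\le u|A|(y'-y),\qquad G\le|A|\,y\ln(1/y)\le|A|\sqrt y.\tag{E.1}$$

In each proof below we first show, for arbitrary labels, that there are at most $S$ nonempty rules and that each has at most $S$ literals. Every set $A$ or $A'$, and the output, is then described by a list of at most $S+1$ rules of at most $S+1$ literals. There are $\exp(O(S^2\ln|H|))$ such lists.

Put $D=m/(7S^2)$. For large $C_0$, Hoeffding's inequality and a union bound give the following with probability at least $1-\delta$, for all such lists at once.

- On the training patterns that the list labels true, the number of observed positives is within $D$ of the sum of $\eta$.
- For a fixed loss with values in $[0,1]$, the training average is within $D/m$ of the expectation.

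On this event $|W-W^*|\le2D$. Averaging $W^*$ over the literals of the score shows that the largest gain satisfies

$$G\ge|A|\operatorname{Cov}_A(\eta,g)-2D.\tag{E.2}$$

*Proof of Theorem 4.5.*

*Size.* An appended literal has $G\ge\beta m$, so $y\ge\beta^2$ by (E.1). For $t=y'/y$ we have $t\ln t\le(t-1)(1+\ln t)$. Hence

$$W\ge\frac G{1+2\ln(1/\beta)}\ge\frac mS.$$

The quantity $W$ is at most the number of observed positives in $A'$, and it is also at most $|A\setminus A'|$. So each nonempty rule covers at least $m/S$ observed positives, and each literal discards at least $m/S$ patterns. An empty rule ends the algorithm. This proves the size bounds. From now on assume the event above, and note that $D\le\theta\gamma m/(7S)$.

*One literal.* Let $q$ be the precision of $A$ under the unflipped labels. Then $\mu=\frac12+\theta(q-\frac12)$ and $\operatorname{Cov}_A(\eta,g)\ge\theta\gamma q(1-q)$. An appended literal has $2D\le\gamma W/3\le\gamma G/3$. By (E.1), (E.2) and the bound on $|W-W^*|$,

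$$\theta\gamma q(1-q)\le(1+\gamma/3)\,u\,(y'-y),\qquad\theta(q'-q)\ge(1-\gamma/3)(y'-y)>0.$$

In particular $0<q<1$. Put $z=\gamma/(1+\gamma)$. Since $(3-\gamma)/(3+\gamma)\ge1/(1+\gamma)$, we obtain $q'-q\ge zq(1-q)/u$. If $q'<1$, the odds $q/(1-q)$ are multiplied by

$$1+\frac{q'-q}{q(1-q')}\ge1+\frac zu\ge u^{-\alpha},$$

with $\alpha$ as in Lemma E.1. In all cases the ratio of negatives to positives is multiplied by at most $u^\alpha$.

*One rule.* Let $P,N$ be the numbers of positives and negatives that remain before the rule, and let $p,n$ be the numbers it covers. All four refer to unflipped labels and are divided by $m$. Suppose $P\ge4\varepsilon$, and put $r=p/P$.

For a nonempty rule, the product of the values $u$ is the ratio of the final to the initial count of observed positives. Both counts are at least $m/S\ge7D$. Their ratio is thus at most twice the ratio of the corresponding sums of $\eta$. That ratio is at most $r$, because $n/p\le N/P$. Hence $n/p\le(N/P)(2r)^\alpha$, and so

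$$n\le2r^{1+\alpha}.\tag{E.3}$$

This also holds for an empty rule, where $r=1$.

When growth stops, (E.2) gives $\theta\gamma q(1-q)|A|\le\beta m+2D\le2\beta m$. Here $q(1-q)|A|/m=pn/(p+n)\ge\min(p,n)/2$. Also $1+1/\alpha=2+1/e+1/(e\gamma)$. It follows that

$$\min(p,n)\le\frac{4\beta}{\theta\gamma}\le\varepsilon^{1+1/\alpha}.$$

If the minimum is $n$, then (E.3) gives $n=n^{1/(1+\alpha)}n^{\alpha/(1+\alpha)}\le2r\varepsilon$. If it is $p$, then $r^\alpha\le\varepsilon$, and (E.3) again gives $n\le2r\varepsilon$.

In particular $n\le p/2$, so $\mu\ge\frac12+\theta/6$. We have $|A|\ge m/S$, also for an empty rule since $P\ge4\varepsilon$. So $|y-\mu|\le\theta/7$, and the rule is kept.

*All rules.* Consider the rules begun with $P\ge4\varepsilon$. Each multiplies $P$ by $1-r\le e^{-r}$, so their values of $r$ sum to at most $1+\ln(1/\varepsilon)$. They contribute at most $2\varepsilon(1+\ln(1/\varepsilon))$ to the training error rate on unflipped labels.

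A later kept rule with $|A|\ge m/S$ has $\mu>\frac12-\theta/7$. It therefore has $q>1/3$ and $n\le2p$. At most one rule, a final empty one, has $|A|<m/S\le\varepsilon m$. The later false positives and the final false negatives thus contribute at most $2\cdot4\varepsilon+\varepsilon$. Passing to the distribution adds $D/m\le\varepsilon$. The total is $\varepsilon(12+2\ln(1/\varepsilon))$. ∎

*Proof of Theorem 4.6.*

*Size.* Put $z=\varepsilon/V$, take $\alpha$ as in Lemma E.1, and define

$$\Phi(y)=\int_0^y\frac{dt}{|t-\frac12|+\varepsilon}.$$

Then $\Phi(1)=2\ln(1+1/(2\varepsilon))\le2\ln(1/\varepsilon)$. By (E.1), each appended literal has $y'-y\ge z(|y-\frac12|+\varepsilon)/u$. A rule therefore has at most $V/\varepsilon^2\le S$ literals. Moreover,

$$\Phi(y')-\Phi(y)\ge\ln\left(1+\frac{y'-y}{|y-\frac12|+\varepsilon}\right)\ge\ln(1+z/u)\ge\alpha\ln(1/u).$$

Summing along the rule shows that it retains at least a fraction $\varepsilon^{2/\alpha}\ge\varepsilon^{2+V/\varepsilon}$ of the observed positives.

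Each rule starts from at least $\varepsilon m$ patterns. If it receives a first literal, (E.1) shows that its initial precision is at least $\varepsilon^4/V^2$. Every rule, empty or not, thus covers at least $m/S$ patterns. This proves the size bounds.

*Error.* We use the covariance inequality for monotone links from Kalai [10]. Any two patterns satisfy

$$(\eta(x)-\eta(\tilde x))(g(x)-g(\tilde x))\ge(\eta(x)-\eta(\tilde x))^2/V.$$

Averaging over pairs gives $\operatorname{Cov}_A(\eta,g)\ge\operatorname{Var}_A(\eta)/V$.

Consider a finished rule and put $t=|y-\frac12|$. We have $D\le\varepsilon^2|A|/V$. The stopping condition and (E.2) give $\operatorname{Var}_A(\eta)\le\varepsilon(t+3\varepsilon)$. Also $|\mu-y|\le\varepsilon$. So the average of $(\eta-y)^2$ over $A$ is at most $\varepsilon(t+4\varepsilon)$.

Let $w=|\eta(x)-\frac12|$. The excess loss at $x$ is $2w$ if the label of the rule differs from the Bayes label, and zero otherwise. In the first case $|\eta(x)-y|=w+t$. The inequality $w^2+4\varepsilon^2\ge4\varepsilon w$ implies

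$$w\le\frac{(w+t)^2}{t+4\varepsilon}+\varepsilon.$$

The average excess loss over $A$ is therefore at most $4\varepsilon$. The patterns left to the default add at most $\varepsilon$, and passing to the distribution adds $D/m\le\varepsilon$. This proves (i).

*Lower bounds.* Let $\gamma=1/\ln s$ for lists and $\gamma=1/\sqrt{\ln s}$ for trees, with $s$ so large that $V\gamma\le1$ and $\gamma\le1/4$. For the $(\frac12+\gamma,\frac12-\gamma)$ coin distribution we have $\kappa=O(1/\ln s)$ in both cases. Lemma B.1 then bounds the error below by a positive absolute constant.

Let $g$ be the mean of the features. Condition the positives on $g\ge(1+\gamma)/2$ and the negatives on $g\le(1-\gamma)/2$. For large $d$ the error is still at least a positive constant. Now flip each label with probability $(1-V\gamma)/2$. The result has the required form: $\varphi$ rises with slope $V$ from $(1-V\gamma)/2$ to $(1+V\gamma)/2$ across the gap and is constant on either side. The excess error of any classifier is $V\gamma$ times its error on the unflipped labels. This proves (ii). ∎

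## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[2] G. Cohen, A. Ganor, and R. Raz. Two sides of the coin problem. In *Proceedings of APPROX-RANDOM*, 2014.

[3] W. W. Cohen. Fast effective rule induction. In *Proceedings of the Twelfth International Conference on Machine Learning*, 1995.

[4] W. W. Cohen and Y. Singer. A simple, fast, and effective rule learner. In *Proceedings of AAAI*, 1999.

[5] O. Dain, R. K. Cunningham, and S. Boyer. IREP++, a faster rule learning algorithm. In *Proceedings of the SIAM International Conference on Data Mining*, 2004.

[6] J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proceedings of the ACM Symposium on Theory of Computing*, 1986.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

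[8] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proceedings of the ACM Symposium on Theory of Computing*, 1998.

[9] F. Janssen and J. Fürnkranz. On the quest for optimal rule learning heuristics. *Machine Learning*, 78, 2010.

[10] A. Kalai. Learning monotonic linear functions. In *Proceedings of the Conference on Learning Theory*, 2004.

[11] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58, 1999.

[12] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 2024. arXiv:2104.13881.

[13] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, and S. Venkitesh. A fixed-depth size-hierarchy theorem for AC⁰[⊕] via the coin problem. arXiv:1809.04092, 2019.

[14] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 63, 2016. arXiv:1306.1877.

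[15] Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 64, 2002.

[16] R. O'Donnell and K. Wimmer. Approximation by DNF: Examples and counterexamples. In *Proceedings of ICALP*, 2007.

[17] J. R. Quinlan. Learning logical definitions from relations. *Machine Learning*, 5:239–266, 1990.

[18] R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

[19] U. Rückert and S. Kramer. Towards tight bounds for rule learning. In *Proceedings of the International Conference on Machine Learning*, 2004.
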